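# The Sample Complexity of Learning to Plan from Concurrent Joint Actions, With and Without Safety

Claude

*Autonomous unpublished manuscript*

**Background:** Mordoch et al. (2026) proved that safely learning a multi-agent action model can require a number of trajectories exponential in the number of agents acting at once.

**Objectives:** We seek the exact order of this sample complexity, and ask how much of it is caused by safety.

**Methods:** We allow a learner to return an invalid plan with probability at most $\eta$. We distinguish training data that contain only trajectories from data that also record the goal of each trajectory.

**Results:** For propositional domains, we determine the sample complexity up to absolute constants, for both kinds of data and every $\eta$. With trajectories alone, the known lower bound holds for all learners, safe or not, and a safe polynomial-time algorithm attains it. With recorded goals, we obtain the full trade-off between samples and risk. For bounded concurrency, our lower bounds need only logarithmically many fluents.

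**Conclusions:** Neither accepting risk nor recording goals removes the exponential cost. Doing both removes it.

## 1 Introduction

When several agents act together and a fluent changes, an observer cannot tell which action changed it. Mordoch et al. (2026) quantified the cost of this ambiguity. Consider $k$ agents with $N_A$ actions each, at most $\kappa$ of whom act at once, and $N_F\ge 2kN_A$ fluents. Their Theorem 4.8 states that a learner that always returns a safe action model needs

$$\Omega\left(\frac1\epsilon\left(N_F\binom k\kappa N_A^\kappa+\log\frac1\delta\right)\right)$$

trajectories to solve a $1-\epsilon$ fraction of future problems with confidence $1-\delta$.

The proof depends on safety, since its hard problems are easily solved by a planner that is willing to guess. The theorem therefore leaves open whether a little risk makes learning cheap. We strengthen it in four ways, all contained in Theorem 3.2.

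1. **The lower bound holds without safety.** Every learner that sees only trajectories needs this many, even if an invalid plan costs it no more than returning no plan.
2. **Far fewer fluents suffice.** The bound already holds with $O(\kappa^2\log(kN_A))$ fluents.
3. **There is a matching algorithm for every $\kappa$.** It is always safe and runs in polynomial time.
4. **With recorded goals, risk helps by an amount that we determine.** Our upper and lower bounds match at every risk level.

Section 4 treats learning from trajectories alone, and Section 5 treats learning with recorded goals.

## 2 Background and Related Work

We use the propositional fragment of MA-PDDL, as does the theorem above. There are $N_F$ fluents and $k$ agents with disjoint sets of $N_A$ actions. The set $A$ of all actions has size $N=kN_A$. A *state* contains one literal for each fluent. An *action model* gives each action $a$ two sets of literals, $pre(a)$ and $\mathit{eff}(a)$. A *joint action* is a set $J\subseteq A$ with at most one action per agent. The remaining agents perform *NO-OP*.

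**Definition 2.1.** A triplet $\langle s,J,s'\rangle$ is *valid* in an action model if:

- (V1) $pre(a)\subseteq s$ for all $a\in J$;
- (V2) $\mathit{eff}(a)\subseteq s'$ for all $a\in J$;
- (V3) no two distinct actions of $J$ *interfere*, meaning that an effect of one negates a precondition of the other;
- (V4) each literal of $s'\setminus s$ is an effect of some $a\in J$.

These are the semantics of Mordoch et al. A *trajectory* is a sequence of consecutive triplets, and it is valid if they all are. A *problem* consists of an initial state and a set of goal literals. A *plan* is a sequence of joint actions. It is valid for a problem if it generates a valid trajectory from the initial state to a state containing the goal.

### 2.1 Safe Action Model Learning

A learned model is *safe* if every transition it permits is valid in the real model. SAM learns safe single-agent models (Stern and Juba 2017; Juba, Le, and Stern 2021), and Aineto and Scala (2024) describe such learning through version spaces.

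For concurrent actions, Mordoch et al. (2026) give three algorithms. MA-SAM can have unbounded sample complexity. MA-SAM$^+$ adds macro actions and has exponential worst-case runtime. SAMoJA runs SAM on whole joint actions, which gives the sample bound $O((N_F\sum_{i\le\kappa}\binom kiN_A^i+\log\frac1\delta)/\epsilon)$. This matches their lower bound when $\kappa\le k/2$. For $N_A=2$ and $\kappa=k$, its leading term exceeds ours by a factor of $\Theta(\sqrt k)$.

### 2.2 Demonstrations and Abstention

Sayedi, Zadimoghaddam, and Blum (2010) and Demaine and Zadimoghaddam (2013) trade mistakes against abstentions when learning disjunctions. Their learners are told when they err. A learner that plans is not, because its plan may differ from the demonstration.

Joshi et al. (2025) overcome this difficulty for any finite class by raising the weights of hypotheses under which the learner has erred. Their result gives a sample bound of order $N_FN/\eta$ here, at constant confidence, when goals are recorded. We build on their update. We improve this bound in some parameter ranges and prove that the result is optimal in all of them.

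## 3 Problem Definition

An *instance* consists of an unknown action model $M^*$ and a distribution over pairs $(\Pi,\tau)$. Here $\Pi$ is a problem, and the *demonstration* $\tau$ is a valid trajectory that solves $\Pi$ with joint actions of size at most $\kappa$.

A learner receives $m$ independent examples and outputs a *planner*. This is a possibly randomized rule that, given a problem, returns a plan or abstains. On a fresh problem, the planner's *loss* is the probability that it does not return a valid plan. Its *risk* is the probability that it returns an invalid one.

**Definition 3.1 (Sample complexity).** Let $0\le\eta\le\epsilon$. A learner *succeeds* if, on every instance, with probability at least $1-\delta$ its planner has loss at most $\epsilon$ and risk at most $\eta$. We write $m_{\rm traj}$ for the least $m$ at which some learner succeeds from the trajectories $\tau$ alone. We write $m_{\rm goal}$ for the least such $m$ when it receives the pairs $(\Pi,\tau)$.

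Clearly $m_{\rm goal}\le m_{\rm traj}$. A complete planner using a safe model has risk zero. At the other extreme, $\eta=\epsilon$ imposes no safety requirement.

Let $W_i=\binom kiN_A^i$ be the number of joint actions of size $i$. Let $W=\max_{1\le i\le\kappa}W_i$, and let $j$ be the largest index attaining this maximum. Since $W_i/W_{i-1}=(k-i+1)N_A/i$, we have $j=\kappa$ whenever $j\le k/2$. Put

$$L=\ln\frac1\delta,\qquad b=\min\{N,\lceil3(\kappa+1)^2\ln N\rceil\},$$

$$K=e+\frac{j\eta W}{\epsilon N},\qquad d=\min\Big\{N,\ jN_A+\frac Nj\ln K\Big\}.$$

**Theorem 3.2 (Main theorem).** *Let $N_A\ge2$, $1\le\kappa\le k$, $N_F\ge3b$, $0<\epsilon,\delta<1/4$, and $0\le\eta\le\epsilon$. Then, with absolute implied constants,*

$$m_{\rm traj}=\Theta\left(\frac{N_FW+L}{\epsilon}\right),\qquad m_{\rm goal}=\Theta\left(\min\left\{\frac{N_FW+L}{\epsilon},\ \frac{N_Fd+L}{\eta}\right\}\right).$$

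*Division by $\eta=0$ gives $\infty$.*

The theorem combines Theorems 4.4, 4.7, 5.3, and 5.8. We assume its hypotheses throughout, except that the upper bounds need only $N_F\ge\kappa$.

**Hazards.** A *hazard* is a statement about $M^*$ that would invalidate certain triplets. We say that those triplets *expose* it. We use four kinds, where $l$ is a literal and $Z\subseteq A$.

| Hazard | Exposed by $\langle s,J,s'\rangle$ when |
|---|---|
| $l\in pre(a)$ | $a\in J$ and $l\notin s$ |
| $l\in \mathit{eff}(a)$ | $a\in J$ and $l\notin s'$ |
| distinct actions $a,a'$ interfere | $a,a'\in J$ |
| $(l,Z)$: the actions lacking effect $l$ are exactly those in $Z$ | $l\in s'\setminus s$ and $J\subseteq Z$ |

The first three kinds are *local hazards*, and there are at most $4NN_F+N^2$ of them. The last kind are *set hazards*, and exactly $2N_F$ of them are true. By (V1)–(V4), a trajectory is valid if and only if none of its triplets exposes a true hazard.

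## 4 SAM with Inherited Effects

Our first algorithm creates one macro action for each observed joint action. Each macro inherits the effects of its observed subsets.

**Algorithm 1.**

1. For each observed action $a$, let $Pre(a)$ be the intersection of the pre-states of all observed triplets containing $a$. Define $Post(a)$ likewise from the post-states.
2. For each observed nonempty joint action $J$, let $E(J)$ be the union of $s'\setminus s$ over all observed triplets $\langle s,J',s'\rangle$ with $J'\subseteq J$.
3. For each such $J$, output a macro action with effects $E(J)$ and preconditions
$$\bigcup_{a\in J}Pre(a)\ \cup\ \Big(\bigcup_{a\in J}Post(a)\setminus E(J)\Big).$$

The empty joint action is always available and changes nothing.

### 4.1 Theoretical Analysis

#### 4.1.1 Safety

**Theorem 4.1.** *Algorithm 1 always returns a safe model.*

*Proof.* An observed $J$ satisfies (V3), and its real effects are mutually consistent. Validity of the observations gives $pre(a)\subseteq Pre(a)$ and

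$$E(J)\subseteq\bigcup_{a\in J}\mathit{eff}(a)\subseteq\bigcup_{a\in J}Post(a).\tag{1}$$

If the macro is applicable in $s$, then the real preconditions hold in $s$, and so does every real effect outside $E(J)$. The real and predicted successors therefore coincide. ∎

#### 4.1.2 Runtime

**Theorem 4.2.** *On $N_{\mathcal T}$ triplets, Algorithm 1 runs in time $O(\kappa N_FN_{\mathcal T}^2)$.*

*Proof.* Steps 1 and 3 take $O(\kappa N_F)$ time per triplet. Step 2 takes $O(\kappa+N_F)$ time per pair of triplets. ∎

#### 4.1.3 Sample Complexity: Upper Bound

We use a standard martingale inequality.

**Lemma 4.3.** *Let $\xi_1,\dots,\xi_m$ be adapted $\{0,1\}$-valued variables with conditional means $p_1,\dots,p_m$. With probability at least $1-\delta/2$, we have $\sum p_i\le2\sum\xi_i+2\ln(2/\delta)$.*

*Proof.* The conditional mean of $e^{-\xi_i}$ is $1-(1-1/e)p_i\le e^{-p_i/2}$. Hence $\exp\sum(p_i/2-\xi_i)$ has mean at most 1. Apply Markov's inequality. ∎

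**Theorem 4.4.** *If $m\ge(112N_FW+8\ln(2/\delta))/\epsilon$, then Algorithm 1, followed by a complete planner, succeeds with risk zero.*

*Proof.* Call a demonstration *novel* relative to a collection $S$ if it uses a nonempty joint action absent from $S$, or exposes a hazard that $S$ does not expose.

*The model reproduces every demonstration that is not novel.* Let $\langle s,J,s'\rangle$ be one of its triplets, with $J\ne\emptyset$. The first two kinds of hazard give $Pre(a)\subseteq s$ and $Post(a)\subseteq s'$ for $a\in J$. The hazards $(l,J)$ give $s'\setminus s\subseteq E(J)$. By these inclusions and (1), the macro for $J$ is applicable in $s$ and leads to $s'$.

*In any sequence of demonstrations, at most $h=7N_FW$ are novel relative to the others.* At most $\kappa W$ are the sole user of a joint action, and these include any that alone expose an interference hazard. At most $4NN_F\le4N_FW$ alone expose a hazard of the first two kinds.

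Now fix $l$. For each $\tau_i$ that alone exposes some $(l,Z_i)$, choose a joint action $J_i\subseteq Z_i$ through which it does so. By (V4), $J_i$ is nonempty. For $i'\ne i$ we have $J_{i'}\not\subseteq J_i$, since otherwise $\tau_{i'}$ would expose $(l,Z_i)$.

We count these sets by the chain argument of Lubell (1966). Order the agents at random and give each a random action. Each $J_i$ is a prefix of the resulting list with probability $1/W_{|J_i|}\ge1/W$, and these events are disjoint. So there are at most $W$ such demonstrations per literal. The total is at most $\kappa W+4N_FW+2N_FW\le h$.

*From counting to probability.* We follow the reverse martingale argument of Aden-Ali et al. (2023). Let $\xi_i$ indicate that $\tau_i$ is novel relative to $\tau_1,\dots,\tau_{i-1}$, and let $p_i$ be its mean given those demonstrations.

Fix $i>m/2$. Condition on the multiset $\{\tau_1,\dots,\tau_i\}$ and on $\tau_{i+1},\dots,\tau_m$. This determines $\xi_{i+1},\dots,\xi_m$. By exchangeability, $\xi_i=1$ with conditional probability at most $h/i\le2h/m$. Removing factors in increasing order of $i$ gives

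$$\mathbb E\exp\sum_{m/2<i\le m}\xi_i\le(1+4h/m)^m\le e^{4h}.$$

So this sum is at most $4h+\ln(2/\delta)$ with probability at least $1-\delta/2$. The $p_i$ are nonincreasing. By Lemma 4.3, applied to the indices $i>m/2$, with probability at least $1-\delta$ the loss is at most

$$p_{m+1}\le\frac{16h+8\ln(2/\delta)}m\le\epsilon.\qquad∎$$

#### 4.1.4 Sample Complexity: Lower Bound

In each lower bound we draw the instance at random and show that the learner fails with probability above $\delta$. It then fails with such probability on some fixed instance.

Unless stated otherwise, *hard* problems have total probability $4\epsilon$. The remaining probability goes to a fixed problem with an empty goal and an empty demonstration. For any $Q>0$, Markov's inequality gives

$$m\le\frac{Q}{800\epsilon}\quad\Longrightarrow\quad\Pr[\text{at most }Q/20\text{ examples are hard}]\ge0.9.\tag{2}$$

Following Mordoch et al., we use *flags*: fluents of which all but one are initially true. An example then carries information about only one flag.

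**Lemma 4.5.** $m_{\rm goal}=\Omega((N_F+L)/\epsilon)$.

*Proof.* Use a fluent $done$ and $N_F-1$ flags. Two actions $a_0,a_1$ of the first agent require $\neg done$ and set $done$. Flag $f$ is an effect of $a_{\sigma(f)}$ only, where the $\sigma(f)$ are independent fair bits. Other actions have no effects. In the hard problem for $f$, only $f$ and $done$ are initially false, and the goal is $f$. Its demonstration is $a_{\sigma(f)}$. No plan is valid for both values of $\sigma(f)$.

Condition on the sample and the planner. Complementing the bits of all unseen problems preserves their distribution. The losses before and after sum to at least the probability of the unseen hard problems. So, with probability at least $1/2$, the loss is at least half that probability.

Take the hard problems to be equally likely. If $m\le(N_F-1)/(800\epsilon)$, then (2) gives loss at least $1.9\epsilon$ with probability at least $0.45>\delta$.

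Alternatively, use a single hard problem of probability $3\epsilon$. The loss is at least $1.5\epsilon$ with probability at least $\frac12(1-3\epsilon)^m\ge\frac12e^{-12\epsilon m}$. Success then requires $m\ge L/(24\epsilon)$. ∎

Since $W\le2^N$, this lemma proves both lower bounds of Theorem 3.2 when $N$ is bounded. In the remaining lower bounds, we assume that $N$ exceeds a sufficiently large absolute constant.

We next build domains in which a goal offers a choice between two joint actions and forbids mixing them.

*Selectors.* Reserve two actions $c_0,c_1$, and call the others *ordinary*. Given any family of joint actions, the selectors can be chosen so that at least a quarter of the family avoids both. To see this for $k\ge2$, choose one uniformly from each of two agents. For $k=1$, choose two distinct actions uniformly. Each joint action avoids them with probability at least $1/4$.

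*Markers.* We need sets $B_a\subseteq\{1,\dots,b\}$ such that, writing $B(J)=\bigcup_{a\in J}B_a$,

$$B_a\not\subseteq B(J)\qquad\text{whenever }|J|=j\text{ and }a\notin J.\tag{3}$$

This is a superimposed code (Kautz and Singleton 1964). If $b=N$, use singletons. Otherwise, put each index in each $B_a$ independently with probability $1/(\kappa+1)$. Then (3) fails with probability at most $N^{\kappa+1}\exp(-b/(e(\kappa+1)))<1$.

*Domains.* The fluents are $done$, markers $x_{\beta,i}$ for $\beta\in\{0,1\}$ and $i\le b$, and $n=N_F-2b-1\ge N_F/6$ flags. Every action has the single precondition $\neg done$. A model is specified by a set $Z_f$ of ordinary actions for each flag $f$.

- An ordinary action $a$ makes $x_{0,i}$ and $x_{1,i}$ true for all $i\in B_a$. It also makes true every flag $f$ with $a\notin Z_f$.
- The selector $c_\beta$ makes $done$ true and every $x_{1-\beta,i}$ false.

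*Problems.* Let $J_0,J_1$ be ordinary joint actions of size $j$. In $\Pi(f,J_0,J_1)$, the initially true fluents are the flags other than $f$. The goal consists of $done$, $f$, and $\neg x_{\beta,i}$ for both values of $\beta$ and all $i\notin B(J_\beta)$.

**Lemma 4.6.** *(a) If $J_\beta\not\subseteq Z_f$, then the plan $(J_\beta,\{c_\beta\})$ is valid for $\Pi(f,J_0,J_1)$, and its trajectory depends only on $(f,J_\beta,\beta)$.*

*(b) No plan for $\Pi(f,J_0,J_1)$ is valid both in a model with $J_0\subseteq Z_f$ and in a model with $J_1\subseteq Z_f$.*

*Proof.* After $J_\beta$, all flags are true and both copies of the markers equal $B(J_\beta)$. Then $c_\beta$ erases the other copy and sets $done$. This proves (a).

A valid plan must contain a selector $c_\beta$. By (V3) it is executed alone, and no action can follow it. Let $U$ be the set of ordinary actions in the plan. Copy $\beta$ of the markers is never erased, so the goal and (3) force $U\subseteq J_\beta$. In any model with $J_\beta\subseteq Z_f$, the same plan leaves $f$ false. This proves (b). ∎

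**Theorem 4.7.** *For every $\eta\le\epsilon$, including $\eta=\epsilon$, we have $m_{\rm traj}=\Omega((N_FW+L)/\epsilon)$.*

*Proof.* Choose selectors so that the family $\mathcal J$ of ordinary joint actions of size $j$ has $H\ge W/4$ members. For each flag $f$, independently choose a uniform *decoy* $D_f\in\mathcal J$, and put $Z_f=D_f$.

To draw a hard example, choose a flag $f$, a member $J\in\mathcal J\setminus\{D_f\}$, and a bit $\beta$, all uniformly. The problem is $\Pi(f,J_0,J_1)$ with $J_\beta=J$ and $J_{1-\beta}=D_f$. The demonstration executes $(J,\{c_\beta\})$.

By Lemma 4.6(a), a trajectory reveals only $(f,J,\beta)$. Given the sample, $D_f$ is therefore uniform on the set $\mathcal U_f$ of members not yet observed with $f$.

Suppose that $m\le n(H-1)/(800\epsilon)$. Condition on a sample satisfying the event in (2), with $Q=n(H-1)$, and on the planner. A fresh hard example has $J\in\mathcal U_f$ with probability at least $0.95$. Given this event and $f$, the pair $(J,D_f)$ is a uniform ordered pair of distinct members of $\mathcal U_f$. So, given also the problem, $J_0$ and $J_1$ are equally likely to be the decoy. By Lemma 4.6(b), the planner fails with conditional probability at least $1/2$.

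The planner's failure rate on hard problems thus has mean at least $0.475$ over the decoys. It lies in $[0,1]$, so it exceeds $1/4$ with probability at least $(0.475-0.25)/0.75=0.3$. Hence the loss exceeds $\epsilon$ with probability at least $0.9\cdot0.3>\delta$. This gives $m_{\rm traj}=\Omega(N_FW/\epsilon)$, and Lemma 4.5 supplies the term $L/\epsilon$. ∎

## 5 Planning with Recorded Goals and a Risk Budget

A learner that knows the training goals can attempt each training problem before reading its demonstration. It can then notice which untested assumptions it keeps relying on.

### 5.1 The Algorithm

A *candidate* for a problem is any trajectory, valid or not, that leads from its initial state to a goal state using joint actions of size at most $\kappa$. A hazard is *live* if no demonstration processed so far exposes it. Assume $\eta>0$, and suppose first that $d\le N/2$. Set

$$R=\lceil j^2/k+\ln K\rceil,\qquad T=\lceil eRN/j\rceil,\qquad\Lambda=4^TK.$$

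**Algorithm 2.** Give each set hazard weight 1 and each local hazard weight $\infty$. The *cost* of a candidate is the total weight of the live hazards it exposes. For $i=1,\dots,m$:

1. Let $P_i$ be the planner that finds a candidate of minimum cost under the current weights, breaking ties in a fixed way. It returns that candidate's plan if the cost is at most $\Lambda$, and otherwise abstains.
2. Run $P_i$ on $\Pi_i$. If it returns a plan, double the weight of each live hazard exposed by the chosen candidate.
3. Process $\tau_i$. The hazards it exposes cease to be live.

Output the planner that runs a uniformly random $P_i$ on each problem.

Removing a cycle from a candidate cannot raise its cost, so Step 1 is a finite search.

If $d>N/2$, we use the method of Joshi et al. (2025) directly. Run the same loop with $\Lambda=\infty$, replacing the hazards by the statements "$M^*=M$", each of weight 1. A trajectory exposes this statement if it is invalid in $M$.

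### 5.2 Theoretical Analysis

#### 5.2.1 Risk

**Lemma 5.1.** *On any sequence of examples, Step 2 returns $O(N_Fd)$ invalid plans.*

*Proof.* True hazards remain live forever, and a candidate whose plan is invalid exposes one.

If $d\le N/2$, this must be one of the $2N_F$ true set hazards. Its weight is at most $\Lambda$ and is then doubled. So there are at most $2N_F(1+\log_2\Lambda)$ invalid plans. Since $\ln K\ge1$, we have $T=O(jN_A+(N/j)\ln K)=O(d)$, and hence $\log_2\Lambda=O(d)$.

If $d>N/2$, the total weight starts at $2^{4NN_F}$. Step 2 adds the minimum cost of a candidate. Step 3 removes at least that much live weight, because the demonstration is a candidate. So the true hazard is doubled at most $4NN_F\le8N_Fd$ times. ∎

#### 5.2.2 Abstention

**Lemma 5.2.** *On any sequence of examples, Step 2 abstains $O(N_FW/K)$ times.*

*Proof.* There are no abstentions if $d>N/2$. Otherwise $j\le k/2$ and $j^2/k+\ln K\le j/2$. It follows that $j=\kappa\ge2$, $R\le j$, $K\le e^{j/2}$, and $N/j\ge4$.

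Call a set hazard $(l,Z)$ *small* if $|Z|\le j+R$. Call a round *heavy* if its demonstration exposes a live local hazard, or at least $\binom TR$ live small hazards. The other rounds are *light*.

*There are $O(N_FW/K)$ heavy rounds.* We have

$$W=\frac{N^j}{j!}\prod_{i<j}\Big(1-\frac ik\Big)\ge\frac{N^j}{j!}e^{-j^2/k}.$$

Since $j+R\le N/2$, the number of small hazards is at most

$$2N_F\cdot\frac{2N^{j+R}}{(j+R)!}\le4N_FWe^{j^2/k}(N/j)^R.$$

Also $\binom TR\ge(T/R)^R\ge(eN/j)^R$. A hazard is exposed while live by at most one demonstration. So the number $h$ of heavy rounds satisfies

$$h\le4NN_F+N^2+4N_FW/K.$$

Finally, $W\ge(N/j)^j\ge N^24^{j-2}/j^2$ and $K\le e^{j/2}$ give $N^2=O(W/K)$. Thus $h=O(N_FW/K)$.

*A light demonstration exposes fewer than $4^T$ live hazards.* We use the following case of the Kruskal–Katona theorem (Kruskal 1963; Katona 1968). For $R\le i\le T$, any $\binom Ti$ distinct sets of size $i$ have, together, at least $\binom TR$ subsets of size $R$.

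Consider a downward-closed family with fewer than $\binom TR$ members of size at most $R$. It has no member larger than $T$. By the theorem, it has fewer than $\binom Ti$ members of size $i$ for $R<i\le T$. So it has fewer than $2^T$ members in all.

Now take a triplet $\langle s,J,s'\rangle$ of a light demonstration and a literal $l\in s'\setminus s$. The family

$$\{V\subseteq A\setminus J:\ (l,J\cup V)\text{ is live}\}$$

is downward closed, because exposing $(l,Z)$ also exposes $(l,Z')$ for every $Z'\supseteq Z$. Since the round is light, this family has fewer than $2^T$ members. It is nonempty only if the small hazard $(l,J)$ is live, which holds for fewer than $\binom TR\le2^T$ such pairs. The claim follows.

*Few light rounds abstain.* Write $w$ for weight. Let $\Psi$ be the sum of $w-1$ over all live set hazards. It starts at 0 and is never negative. A heavy round increases it by at most $\Lambda$.

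In a light round, let $Y$ be the set of live hazards exposed by the demonstration. If $Y$ is empty, the planner returns a plan of cost zero and nothing changes. If $Y$ is nonempty, some hazard $(l,J)$, with $J$ a nonempty joint action of size at most $j$, ceases to be live. This happens in at most $2N_F\sum_{i=1}^jW_i\le4N_FW$ rounds.

Consider such a round, with $w(Y)$ measured at its start. If a plan is returned, Step 2 adds at most $w(Y)$ to $\Psi$ and Step 3 subtracts at least $w(Y)-|Y|$. The net increase is at most $4^T$. If the planner abstains, then $w(Y)>\Lambda$, and the net change is at most $4^T-\Lambda$.

If $z$ light rounds abstain, we obtain

$$0\le\Psi\le\Lambda h+4N_FW\,4^T-\Lambda z.$$

Hence $z\le h+4N_FW/K$. There are at most $h+z=O(N_FW/K)$ abstentions in total. ∎

#### 5.2.3 Sample Complexity: Upper Bound

**Theorem 5.3.** *For $\eta>0$, Algorithm 2 succeeds with $O((N_Fd+L)/\eta)$ examples.*

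*Proof.* The risk and loss of the output are the averages of those of $P_1,\dots,P_m$. Apply Lemma 4.3 to the indicators of an invalid plan, and again to the indicators of an invalid plan or an abstention. By Lemmas 5.1 and 5.2, with probability at least $1-\delta$,

$$\text{risk}=O\Big(\frac{N_Fd+L}m\Big),\qquad\text{loss}=O\Big(\frac{N_Fd+N_FW/K+L}m\Big).$$

We have $W/K\le\epsilon N/(j\eta)\le\epsilon d/\eta$. So a sufficiently large constant multiple of $(N_Fd+L)/\eta$ meets both requirements. ∎

#### 5.2.4 Sample Complexity: Lower Bound

A recorded goal would reveal the decoy of Theorem 4.7. We therefore give each problem its own undemonstrated option. We then make many of these options fail together without affecting any demonstration.

**Definition 5.4.** Let $\mathcal J$ be a family of joint actions of size $j$. A subfamily $C$ is *free in $\mathcal J$* if, for every $C'\subseteq C$, the only members of $\mathcal J$ contained in $\bigcup C'$ are those of $C'$. An *$(H,t)$-design* is such a family $\mathcal J$, with at least $H$ members, partitioned into free *blocks* of a common size at least $t$.

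Freeness is preserved when members are deleted from $C$ or $\mathcal J$. We need two constructions.

**Lemma 5.5.** *If $j-1\le k/2$ and $0<u\le j/4$, then a $(ue^{-4u}W,\ uN/j)$-design exists.*

*Proof.* Distinguish $p=\lceil uk/j\rceil$ agents. Take all joint actions of size $j$ in which exactly one of them acts, and group them by their other $j-1$ actions. Each group has size $pN_A\ge uN/j$. Each is free: a member contained in $\bigcup C'$ must use the $j-1$ common actions and the distinguished action of some member of $C'$.

The size of the family, divided by $W$, is

$$\frac{pj}k\prod_{i=1}^{j-1}\Big(1-\frac{p-1}{k-i}\Big)\ge u\Big(1-\frac{2u}j\Big)^{j-1}\ge ue^{-4u}.\qquad∎$$

The next proof adapts the random-center construction of irredundant subcubes of Ellis (2011, Theorem 12).

**Lemma 5.6.** *If $j\ge2$, then a $(W/384,\ jN_A/384)$-design exists.*

*Proof.* Write $q=N_A$. Fix $j$ agents, and consider the $q^j$ joint actions in which exactly these agents act. A random *center* $c$ contains a uniform set of $\lfloor q/2\rfloor$ actions of each of these agents, chosen independently.

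Define the distance from a joint action $y$ to $c$ as $|y\setminus c|$. It is binomial, with $j$ trials and success probability at least $1/2$. Let $\rho=\lfloor(j+1)/3\rfloor\ge j/4$, and let $p$ be the probability of distance exactly $\rho$. Up to $\rho$, successive binomial probabilities at least double. So the probability of distance at most $\rho$ is at most $2p$.

Draw $\nu=\lceil1/(8p)\rceil$ independent centers. Let $\mathcal J_0$ consist of the joint actions whose nearest center is at distance exactly $\rho-1$.

For each $y$ whose nearest center is at distance exactly $\rho$, fix such a center $c$. Let $C_y$ consist of the members of $\mathcal J_0$ obtained by replacing one action of $y\setminus c$ with an action in $c$ of the same agent. For all other $y$, let $C_y=\emptyset$.

Each $C_y$ is free in $\mathcal J_0$. Indeed, a member of $\mathcal J_0$ inside $\bigcup C'$ arises from $y$ by some of the replacements that define $C'$. No replacement gives $y\notin\mathcal J_0$. Two or more give distance at most $\rho-2$ from $c$. So exactly one is made, and the result lies in $C'$.

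Fix $y$. A given center is at distance $\rho$ from $y$ with probability $p$, and it then offers $\rho\lfloor q/2\rfloor$ replacements. A resulting joint action $x$ lies in $C_y$ if every other center is at distance more than $\rho$ from both $x$ and $y$. These events are disjoint for different centers, so

$$\mathbb E|C_y|\ge\nu p\,\rho\lfloor q/2\rfloor\,\big(1-4p(\nu-1)\big)\ge\frac{\rho\lfloor q/2\rfloor}{16}\ge\frac{jq}{192}.$$

Fix centers for which $\sum_y|C_y|\ge q^j\cdot jq/192$. While some $C_y$ has $\lceil jq/384\rceil$ unused members, make that many of them a block. At the end, unused members contribute at most $q^j\cdot jq/384$ to the sum. Each member lies in at most $jq$ sets $C_y$, so at least $q^j/384$ members have been used.

Finally, take the blocks from all $\binom kj$ sets of agents. The union of a block contains no joint action of size $j$ on a different set of agents, so the blocks remain free. ∎

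The last two proofs share a setup in the domains of Lemma 4.6. We are given disjoint pairs $(J_0,J_1)$ of distinct ordinary joint actions of size $j$. The hard problems are the $\Pi(f,J_0,J_1)$ over all flags and pairs, and they are equally likely. Each hard problem $x$ has an independent fair bit $\sigma(x)$, and its demonstration executes $(J_{\sigma(x)},\{c_{\sigma(x)}\})$.

Given the sample and the planner, let $v(x)=0$ if $x$ was seen. Otherwise let $v(x)$ be the probability that the planner returns a plan on $x$. We will use the following fact.

(∗) Suppose that at most $1/20$ of the hard problems were seen, and the planner abstains with probability at most $\epsilon$. Then $v$ has average at least $3/4-1/20=0.7$. Hence, in any partition of the hard problems into equal parts, $v$ averages at least $0.1$ on at least $2/3$ of the parts.

**Lemma 5.7.** *If an $(H,t)$-design with $t\ge16$ exists, then $m_{\rm goal}=\Omega(N_F\min\{H/\epsilon,\ t/\eta\})$.*

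*Proof.* We may take $H$ and $t$ to be the exact sizes. Choose selectors avoided by at least $H/4$ members, and delete the other members. Blocks with fewer than $t/8$ survivors hold at most $H/8$ of them. So some number $g\ge H/(8t)$ of blocks have at least $t/8$ survivors. In each of these, form $r=\lfloor t/16\rfloor\ge t/32$ disjoint pairs.

Keep $g'=\min\{g,\max\{1,\lfloor\epsilon/(6\eta)\rfloor\}\}$ of these blocks, with $g'=g$ if $\eta=0$. Use their pairs in the setup above.

Choose one kept block $C$ uniformly and independently of $\sigma$. For each $f$, let $Z_f$ be the union of the undemonstrated options of the problems with flag $f$ and pair in $C$. By freeness, no demonstrated option for $f$ lies inside $Z_f$. So all demonstrations are valid. By Lemma 4.6(a), given the sample and the planner, $C$ and the unseen bits are still independent and uniform.

Suppose that $m\le ng'r/(800\epsilon)$. By (2), with probability at least $0.9$, at most $1/20$ of the hard problems are seen. Condition on such a sample and on the planner. If the planner abstains with probability above $\epsilon$, it has failed. Otherwise, by (∗), with probability at least $2/3$ the average $\bar v$ of $v$ over the problems of $C$ is at least $0.1$.

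Fix such a $C$, and complement all unseen bits. By Lemma 4.6(b), the risks before and after sum to at least $4\epsilon\bar v/g'$. So the risk is at least $2\epsilon\bar v/g'$ with probability at least $1/2$. This exceeds $\eta$ in both possible cases:

- If $g'=1$, then $\bar v\ge0.7$, and the risk is at least $1.4\epsilon>\eta$.
- If $g'\ge2$, then $\eta\le\epsilon/(6g')$, and the risk is at least $\epsilon/(5g')>\eta$.

The learner therefore fails with probability at least $0.9\cdot\frac23\cdot\frac12>\delta$. The lemma follows because $n\ge N_F/6$ and $g'r\ge\min\{H/256,\ \epsilon t/(384\eta)\}$. ∎

**Theorem 5.8.** $m_{\rm goal}=\Omega\big(\min\{(N_FW+L)/\epsilon,\ (N_Fd+L)/\eta\}\big)$.

*Proof.* We first show that

$$m_{\rm goal}=\Omega\big(N_F\min\{W/\epsilon,\ d/\eta\}\big).\tag{4}$$

Let $u=\frac14\min\{j,\ln K\}$. Then $1/4\le u\le j/4$ and $d\le jN_A+4uN/j$. Note also that $\max\{jN_A,N/j\}\ge\sqrt N$.

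Suppose that $j-1>k/2$ or $jN_A>4uN/j$. Then $j\ge2$, $d\le2jN_A$, and $jN_A\ge\sqrt N$. Since $N$ is large, the design of Lemma 5.6 has $t\ge16$, and Lemma 5.7 gives (4).

Otherwise, Lemma 5.5 gives a design with $t=uN/j\ge\max\{d/8,\sqrt N/4\}$ and $H\ge uW/K$. The definition of $K$ gives $W/K\ge\frac14\min\{W,\ \epsilon N/(j\eta)\}$. Hence $H/\epsilon=\Omega(\min\{W/\epsilon,\ d/\eta\})$, and Lemma 5.7 again gives (4).

We next show that

$$m_{\rm goal}=\Omega\big(\min\{N_FW/\epsilon,\ L/\eta\}\big).\tag{5}$$

If $\eta=0$ or $\delta>1/25$, this follows from (4). If $\eta>1/50$, it follows from Lemma 4.5. So assume $0<\eta\le1/50$ and $\delta\le1/25$.

Choose selectors and $\lfloor W/8\rfloor$ disjoint pairs of ordinary joint actions of size $j$. Use the shared setup with every $Z_f$ empty, and call this the *background* instance. Suppose that a learner succeeds with $m\le n\lfloor W/8\rfloor/(800\epsilon)$. On the background instance, both conditions of (∗) hold with probability at least $0.9-\delta\ge0.65$.

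Independently choose a uniform hard problem $x$, with flag $f$. Let $M_x$ be the model in which $Z_f$ is the undemonstrated option of $x$ and every other $Z_{f'}$ is empty. Given the conditions of (∗), we have $v(x)\ge0.1$ with probability at least $2/3$. The bit $\sigma(x)$ is then unseen. By Lemma 4.6(b), for at least one of its two values, the planner returns a plan for $x$ that is invalid in $M_x$ with probability at least $1/20$. This event therefore has overall probability at least $0.65/3>1/5$.

Now consider the instance with model $M_x$ that draws $x$ and its demonstration with probability $25\eta$, and otherwise draws a background example. All background demonstrations remain valid and unchanged, because distinct sets of size $j$ do not contain one another.

With probability $(1-25\eta)^m\ge e^{-50\eta m}$, all $m$ draws come from the background. The event above then gives risk at least $25\eta/20>\eta$. Success requires $\delta\ge\frac15e^{-50\eta m}$, and so $m\ge L/(100\eta)$. This proves (5).

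Together, (4) and (5) give $m_{\rm goal}=\Omega(\min\{N_FW/\epsilon,\ (N_Fd+L)/\eta\})$. Adding the bound $\Omega(L/\epsilon)$ of Lemma 4.5 completes the proof. ∎

## 6 Discussion: The Price of Safety

**Bounded or high concurrency.** If $\kappa=O(1)$ or $\kappa=\Omega(k)$, then $d=\Theta(N)$. For example, take $N_A=2$, $\kappa=k$, $N_F=6k$, and constant $\epsilon$ and $\delta$. Then $W=\Theta(3^k/\sqrt k)$, so

$$m_{\rm traj}=\Theta(\sqrt k\,3^k),\qquad m_{\rm goal}=\Theta\big(\min\{\sqrt k\,3^k,\ k^2/\eta\}\big).$$

**Intermediate concurrency.** Here it is not enough to choose between a safe learner and the bound of Joshi et al. Take $\kappa=\lceil\sqrt k\rceil$, constant $\delta$, and $\eta$ such that $K=e+k$. Then $d=\Theta(N\log k/\sqrt k)$, and Algorithm 2 improves on both by a factor of $\Omega(\sqrt k/\log k)$.

**The number of fluents.** Some lower bound on $N_F$ is necessary. A learner can store one demonstration for each pair of first and last states. The last step of the proof of Theorem 4.4, with $h=4^{N_F}$, shows that this learner succeeds with $O((4^{N_F}+L)/\epsilon)$ examples. So the conclusion of Theorem 3.2 requires $N_F=\Omega(\log W)$. For constant $\kappa$, our hypothesis matches this up to a constant factor.

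Our lower bounds do not cover the range $2N\le N_F<3b$, which is nonempty only when $b>2N/3$. For learners that are always safe, Theorem 4.8 of Mordoch et al., applied with concurrency $j$, covers this range and matches our Theorem 4.4. The safe sample complexity is thus determined throughout the range of their theorem.

## 7 Conclusion and Future Work

We determined the sample complexity of learning to plan from concurrent joint actions at every level of risk. From trajectories alone, safety costs only a constant factor in the worst case, and a polynomial-time safe learner is optimal. With recorded goals, a risk budget can reduce the sample complexity exponentially.

Algorithm 2 is not computationally efficient, and it is open whether its bound can be attained in polynomial time given a planning oracle. Our results also concern propositional domains and non-interfering actions. Extending the trade-off to lifted models and collaborative actions remains open.
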